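# The Training Cost of Black-Box Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset selection is meant to make training cheaper, yet selection methods train models themselves. We count every example passed to a black-box trainer, over all calls, and ask how small this total can be. The trainer exactly minimizes a weighted $[0,1]$-valued loss over a class with $\ln|\mathcal H|\le d$. A bound $\nu$ on the best-in-class risk is known, and evaluating trained models is free.

For $\epsilon\le\nu$, uniform sampling reaches expected excess risk $O(\epsilon)$ at cost $n=d\nu/\epsilon^2$. Given a labeled pool larger than $n$ by a polylogarithmic factor, we show that a randomized ensemble does so at expected cost
$$\tilde O\Big(\nu n+\min\big\{(\nu n)^{3/2}/\sqrt d,\ d^{1/4}n^{3/4}\big\}\Big).$$
This holds for every such class, every distribution, and every loss that has a fixed number of labels or satisfies an approximate triangle inequality. No disagreement coefficient appears.

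For $\nu\le1/2$, $\epsilon\le\nu/72$ and $d\gtrsim\log(1/\epsilon)$, we prove matching worst-case lower bounds. The formula above is optimal up to logarithms for top-2 error with three labels. For zero-one loss the optimal cost is instead $\tilde\Theta(\nu n)$. An algorithm that returns a single trained model needs cost $\Omega(n)$, even for binary zero-one loss.

## 1 Introduction

Training on a large labeled dataset is expensive, and a common remedy is to train on a well-chosen part of it. Many practical methods alternate between training a model and using it to score the remaining examples. They treat training as a black box, so they apply to any model family. However, the intermediate training runs also cost something, and the fair comparison is with a uniform sample of the same total cost (Liu & Han, 2026).

Citovsky et al. (2023) proposed such a method, IWeS, and found that importance weights help in practice. Their theory concerns a different algorithm, IWeS-V, which optimizes over a version space. From $T$ examples it reaches excess risk $\tilde O(\sqrt{d/T})$ and selects $\theta_S\cdot\tilde O(L(h^*)T+\sqrt{dT})$ of them. Here $L(h^*)$ is the best-in-class risk, and $\theta_S$ is a disagreement coefficient, which is at least one in nondegenerate problems. A uniform sample of size $O(L(h^*)T+\sqrt{dT})$ already reaches that accuracy. This leaves open whether black-box selection provably reduces training for arbitrary model families and general losses, and by how much.

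We answer this question in the minimax sense, for finite classes, bounded losses and an exact trainer. Our cost measure is the total size of all training sets, with repetitions counted. Let $\nu\ge L(h^*)$ be known, let $\epsilon\le\nu$, and let $n=d\nu/\epsilon^2$ be the cost of uniform sampling. Define
$$\mathsf C(d,\nu,\epsilon)=\nu n+\min\Big\{\frac{(\nu n)^{3/2}}{\sqrt d},\ d^{1/4}n^{3/4}\Big\}\ \asymp\ \begin{cases}d\,\nu^3/\epsilon^3,&\nu^{3/2}\le\epsilon\le\nu,\\ d\,\nu^{3/4}/\epsilon^{3/2},&\nu^{5/2}\le\epsilon\le\nu^{3/2},\\ d\,\nu^2/\epsilon^2,&\epsilon\le\nu^{5/2}.\end{cases}$$

Our results are the following. The upper bounds hold in expectation and use a pool of size $\tilde O(n)$.

1. We give an importance-weighted algorithm, **T**rimmed **E**nsemble **S**ubset **S**election (TESS), with excess risk $O(\epsilon)$ and cost $\tilde O(c^2\mathsf C)$ for every loss with $c$ labels. For losses with an approximate triangle inequality, such as the absolute and squared losses, there is no dependence on $c$.

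2. For zero-one loss with any number of classes, we reduce the cost to $\tilde O(\nu n)$.

3. For $\nu\le1/2$, $\epsilon\le\nu/72$ and $d\gtrsim\log(1/\epsilon)$, we prove lower bounds of $\Omega(\mathsf C)$ for top-2 error and $\Omega(\nu n)$ for zero-one loss. Thus all three regimes of $\mathsf C$ are real, and top-1 and top-2 classification have polynomially different training costs.

4. In the same range, no black-box algorithm that returns a single trained model improves on uniform sampling by more than a constant factor in the worst case. A single model does suffice when the class is nearly well specified and $\epsilon\le\nu^{3/2}/4$.

The upper bound rests on a cancellation. A model trained on a small subset looks better on that subset than it really is. If this optimism is small, we show that the sampling distribution is good enough for one final, larger run. If it is large, a trimmed ensemble of the small models beats the best hypothesis in the class. A fixed mixture of the two predictors works in both cases.

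### 1.1 Related Work

**Importance sampling.** IWeS-V adapts the IWAL algorithm of Beygelzimer et al. (2009). Mineiro & Karampatziakis (2013) sample in proportion to the loss of a pilot model, subject to a minimum probability, and our final call has this form. To keep an $O(\sqrt{d/T})$ rate, their bound needs a fraction of the data at least the pilot's loss, which is no better than the uniform benchmark above. Sensitivity sampling (Langberg & Schulman, 2010) gives relative error with a factor that depends on the class and the data.

**Interactive learning.** Balcan & Hanneke (2012) learn with $\tilde O(d\nu^2/\epsilon^2)$ class-conditional queries for a constant number of classes. They use an explicit cover of the class and finish by training on a full-size sample. Hanneke (2025) obtains the leading term $d\nu^2/\epsilon^2$ for binary active learning with no disagreement coefficient, matching lower bounds of Kääriäinen (2006) and Beygelzimer et al. (2009). These results count queries under zero-one loss, whereas we count training under general losses. Our zero-one algorithm borrows Hanneke's idea of isolating a small region and fitting it separately.

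**Boosting.** Repeated training on small reweighted samples goes back to Freund (1995) and Clarkson (1995); see also Bradley & Schapire (2007). With noise, Chen et al. (2016) use small samples to reach a constant multiple of the optimal error, and da Cunha et al. (2026) study the sample complexity and running time of agnostic boosting. TESS is a boosting-type method. Our lower bounds hide a good hypothesis among random ones, as Karbasi & Larsen (2024) do for parallel boosting.

**Limits of selection.** Hanneke et al. (2025) ask when a good small subset exists. Inane et al. (2026) show that identifying one can be statistically impossible. Ayed & Hayou (2023) prove limitations of score-based pruning. Our lower bounds concern a different obstacle, the information released by the trainer, and they allow arbitrary adaptive selection rules and weights. To our knowledge, the optimal total training cost was not previously known.

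## 2 The TESS Algorithm

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, let $\mathcal H$ be a finite class of functions $\mathcal X\to\mathcal Z$, and let $\ell:\mathcal Z\times\mathcal Y\to[0,1]$ be a loss. Write $L(h)=\mathbb E_{\mathcal D}[\ell(h(x),y)]$, and let $h^*$ minimize $L$ over $\mathcal H$. For a randomized predictor, the loss is averaged over its randomness. The pool $\mathcal P$ consists of $T$ i.i.d. labeled examples. We write $\hat{\mathbb E}$ for pool averages, $\hat L$ for the pool loss, and $\hat L^*=\min_{h\in\mathcal H}\hat L(h)$.

A *trainer* maps each nonnegatively weighted subset $S\subseteq\mathcal P$ to a minimizer over $\mathcal H$ of the weighted loss on $S$. Ties are broken arbitrarily. A *black-box algorithm* sees the whole labeled pool and can evaluate returned models anywhere, but has no other access to $\mathcal H$. A call costs $\max\{1,|S|\}$, and the *training cost* is the sum over all calls.

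The algorithm is given $d\ge1$ and $0<\epsilon\le\nu\le1$. An instance, consisting of $\mathcal D$, $\mathcal H$ and a trainer, is *valid* if $\ln|\mathcal H|\le d$ and $L(h^*)\le\nu$. Throughout, $C$ denotes a sufficiently large absolute constant, and
$$\gamma=\frac\epsilon\nu,\qquad n=\frac{d\nu}{\epsilon^2},\qquad\lambda=\max\Big\{\gamma,\Big(\frac dn\Big)^{1/4}\Big\}\le1,\qquad\Lambda=\log_2\frac2\nu .$$
In this notation, $\nu n=d/\gamma^2$ and $\mathsf C=\nu n+d/\lambda^3$.

We assume that one of two conditions holds. Each determines a parameter $\kappa\ge1$.

- **Finite label set.** If $|\mathcal Y|=c$, the loss is arbitrary and $\kappa=c\Lambda$.
- **Approximate triangle inequality.** Suppose that, for some $\tau\ge1$ and all $z,z',y,y'$,
$$\ell(z,y)\le\tau\big(\ell(z,y')+\ell(z',y')+\ell(z',y)\big).$$
Then $\kappa=C\tau\ln(2\tau/\epsilon)$. Metrics have $\tau=1$ and squared metrics have $\tau=3$.

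---

**Algorithm 1: Trimmed Ensemble Subset Selection (TESS)**

1. Set $R=\lceil2\kappa/\lambda\rceil$, $\theta=d/(\lambda\nu T)$, $w=\gamma/\lambda$, and the score $a_1(x,y)\equiv\nu$.
2. For $r=1,\dots,R$:
   - Select each pool example independently with probability $p_r=\min\{1,R\theta a_r(x,y)\}$. Train $f_r$ on the selected examples with weights $1/p_r$.
   - With $\ell_r(x,y)=\ell(f_r(x),y)$, define the functions
   $$s_r=\frac{\ell_r}{Ra_r+\ell_r},\qquad a_{r+1}=(1+s_r)\,a_r .$$
3. Let $F_{\rm ens}$ predict $f_r(x)$ with probability proportional to $1-\sup_y s_r(x,y)$.
4. If $w=1$, return $F=F_{\rm ens}$.
5. Otherwise, select each pool example independently with probability $p'=\min\{1,2\theta(Ra_{R+1}(x,y)+1)/w^2\}$. Train $g$ with weights $1/p'$.
6. Return the predictor $F$ that follows $F_{\rm ens}$ with probability $w$ and $g$ otherwise.

---

The quantity $s_r(x,y)$ is close to one when $f_r$ has a much larger loss at $(x,y)$ than earlier models had. Such examples were unlikely to be in the training set of $f_r$. Step 3 therefore discounts $f_r$ at $x$ if this would happen for any label, and it does not need the true label. If the loss is convex in the prediction, averaging the predictions is at least as good as randomizing.

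Define the *trimmed losses* and their average by
$$\psi_r=(1-s_r)\ell_r,\qquad\Psi=\frac1R\sum_{r=1}^R\psi_r .$$
The next lemma shows that little of the ensemble is discounted at any input.

**Lemma 2.1.** *For any models $f_1,\dots,f_R$ and any $(x,y)$, we have $a_{R+1}=\nu+\Psi$ and $\sum_rs_r(x,y)\le\Lambda$. Moreover $\sum_r\sup_{y'}s_r(x,y')\le\kappa$, and the expected loss of $F_{\rm ens}$ at $(x,y)$ is at most $(1+\lambda)\Psi(x,y)$.*

## 3 Theoretical Guarantees

We first bound the risk of TESS, then its cost, and then give lower bounds. All proofs are in Appendix A.

### 3.1 Generalization bound

The first guarantee needs no assumption on how the pool was generated. When $\nu$ is comparable to $\hat L^*$, it gives relative error $O(\gamma)$.

**Theorem 3.1.** *For every fixed pool and every class with $\ln|\mathcal H|\le d$, TESS satisfies*
$$\mathbb E\,\hat L(F)\le\hat L^*+\gamma(\hat L^*+3\nu).$$

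A union bound over all ensembles would require a pool about $R$ times larger than $n$. Trimming lets us replace this factor by logarithms.

**Theorem 3.2.** *If $T\ge Cn\ln^3(2\kappa T)$, then on every valid instance $\mathbb E\,L(F)\le L(h^*)+5\epsilon$.*

The ensemble can beat $h^*$ only by the approximation error of the class. When that error is small, the ensemble is needed only to choose the final subset. Let $L_{\rm Bayes}$ be the infimum of the risk over all predictors.

**Corollary 3.3.** *In Theorem 3.2, suppose also that $\epsilon\le\nu^{3/2}/4$ and $L(h^*)-L_{\rm Bayes}\le\lambda\nu$. Then the single model $g\in\mathcal H$ satisfies $\mathbb E\,L(g)\le L(h^*)+12\epsilon$.*

### 3.2 Training cost bounds

**Theorem 3.4.** *On every valid instance and for every pool size, TESS makes $O(\kappa/\lambda)$ calls, and its expected training cost is*
$$O\big(\kappa\,\nu n+\kappa^2d/\lambda^3\big)\le O\big(\kappa^2\,\mathsf C(d,\nu,\epsilon)\big).$$

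Relative to uniform sampling, the cost is thus $O(\kappa^2(\nu+(d/n)^{1/4}))$. For zero-one loss, a different algorithm removes the second term.

**Theorem 3.5.** *Consider zero-one loss with any finite label set, and let $T\ge Cn\ln^3(2T)$. There is a black-box algorithm that, on every valid instance, returns a deterministic classifier with expected excess risk $O(\epsilon)$ at expected training cost $O(\Lambda^2\nu n)$.*

### 3.3 Lower bounds

**Theorem 3.6.** *Let $\nu\le1/2$, $\epsilon\le\nu/72$ and $d\ge C\ln(1/\epsilon)$. For every pool size $T$ there is a finite input space with the following property. Any black-box algorithm with expected excess risk at most $\epsilon$ on all valid instances has, on some valid instance, expected training cost*

*(a) $\Omega(n)$ for binary zero-one loss, if it must output one of the models returned by the trainer;*

*(b) $\Omega(\nu n)$ for zero-one loss with at least two labels, whatever predictor it outputs;*

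*(c) $\Omega(\mathsf C(d,\nu,\epsilon))$ for top-2 error with three labels, whatever predictor it outputs.*

*The implied constants are absolute.*

In top-2 error, a prediction is a pair of labels, and the loss is one if the true label is not in the pair. Rescaling $\epsilon$ by a constant changes each cost by a constant factor. So (a) matches uniform sampling, and (b) and (c) match Theorems 3.5 and 3.4 up to logarithms.

The exponent $3/4$ arises as follows. The hard instance has $J$ small noisy regions, and one of them hides an improvement of order $\epsilon$. Exposing a region takes a call of size about $dJ^2$, and a call exposes only one. Finding the improvement without exposing its region takes a call of size about $n/J$. The two costs, $dJ^3$ and $n/J$, balance at $d^{1/4}n^{3/4}$.

## 4 Conclusion

For an exact black-box trainer, ensembles reduce the worst-case training cost from $n$ to $\tilde O(\mathsf C)$ for the losses of Section 2, and to $\tilde O(\nu n)$ for zero-one loss. In the range of Theorem 3.6, neither bound can be improved in general beyond logarithms, and a single model gives no worst-case saving.

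Our results are theoretical. They hold in expectation, assume a known bound $\nu$, and do not charge for scoring the pool. Natural next questions are to charge for scoring and to find the optimal cost of each individual loss. Curved losses such as cross-entropy may admit better bounds.

# Supplementary Material

## A Proofs of Theoretical Guarantees

We repeatedly use the following consequence of Jensen's inequality, for $t>0$:
$$\mathbb E\,e^{tY_k}\le1\ \text{ for }k=1,\dots,N\quad\Longrightarrow\quad\mathbb E\max_kY_k\le\frac{\ln N}{t}.\tag{1}$$

### A.1 Proof of Lemma 2.1

Fix $x$ and omit it from the notation. Since $\psi_r=Ra_rs_r$, we have $a_{r+1}=a_r+\psi_r/R$. Hence $a_{R+1}=\nu+\Psi\le2$. Also $a_{R+1}=\nu\prod_r(1+s_r)$, and $1+s\ge2^s$ on $[0,1]$. This gives $\sum_rs_r(y)\le\Lambda$. With $c$ labels, summing over $y$ gives $\sum_r\sup_ys_r(y)\le c\Lambda$.

Now assume the approximate triangle inequality. Divide the rounds into at most $\Lambda+1$ epochs, where epoch $k$ consists of the rounds with $\inf_ya_r(y)\in[2^k\nu,2^{k+1}\nu)$. For a nonempty epoch, choose a label $y'$ whose score in the last round of the epoch is below $2^{k+1}\nu$. Throughout the epoch, $a_r(y')\le2a_r(y)$ for all $y$. The product of $1+s_r(y')$ over the epoch is at most $4$, so the sum of $s_r(y')$ over the epoch is at most $2$.

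Take a round $r$ of this epoch with $r-1\ge8\Lambda$, and any label $y$. At most $4\Lambda$ rounds $j$ have $s_j(y)>1/2$ or $s_j(y')>1/2$. So at least $(r-1)/2$ rounds $j<r$ have $\ell_j\le2\psi_j$ at both labels. Over those rounds,
$$\sum_j\big(\ell_j(y)+\ell_j(y')\big)\le2R\big(a_r(y)+a_r(y')\big)\le6Ra_r(y).$$
One of them therefore has $\ell_j(y)+\ell_j(y')\le12Ra_r(y)/(r-1)$. The triangle inequality with $z=f_r(x)$ and $z'=f_j(x)$ gives
$$\frac{\ell_r(y)}{Ra_r(y)}\le2\tau\,\frac{\ell_r(y')}{Ra_r(y')}+\frac{12\tau}{r-1}.$$
The map $u\mapsto u/(1+u)$ is increasing, concave and zero at zero. Hence $s_r(y)\le2\tau s_r(y')+12\tau/(r-1)$. Summing over all rounds,
$$\sum_r\sup_ys_r(y)\le8\Lambda+1+4\tau(\Lambda+1)+12\tau(1+\ln R).$$
Since $R\le3\kappa/\gamma$, this is at most $\kappa=C\tau\ln(2\tau/\epsilon)$ for large $C$.

In both cases, the weights in Step 3 sum to at least $R-\kappa\ge R(1-\lambda/2)$. The weight of $f_r$ is at most $1-s_r(y)$. So the expected loss at $y$ is at most $\Psi/(1-\lambda/2)\le(1+\lambda)\Psi$. ∎

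### A.2 Proof of Theorem 3.1

Fix the pool, and write $\ell_i(h)=\ell(h(x_i),y_i)$. For $p\in(0,1]^T$, let $Q_i\sim\mathrm{Bernoulli}(p_i)$ be independent, and define
$$\tilde L_p(h)=\frac1T\sum_i\frac{Q_i}{p_i}\ell_i(h),\qquad G(p)=\hat L^*-\mathbb E\min_{h\in\mathcal H}\tilde L_p(h).$$
We call $G(p)$ the *optimism* of $p$.

**Lemma A.1.** *If $p\le\bar p$ coordinatewise, then $G(p)\ge G(\bar p)\ge0$.*

*Proof.* Obtain the $p$-sample by keeping each example of the $\bar p$-sample with probability $p_i/\bar p_i$. Given the $\bar p$-sample, the mean of $\tilde L_p(h)$ is $\tilde L_{\bar p}(h)$. The minimum is concave, so Jensen's inequality gives $G(p)\ge G(\bar p)$. Finally, $G(\mathbf 1)=0$. ∎

The next lemma shows that optimism lowers the trimmed loss. Its exponential moment bound is of the kind used for implicit exploration in bandits (Neu, 2015).

**Lemma A.2.** *Conditionally on the earlier rounds, $\mathbb E[\hat{\mathbb E}\psi_r]\le\hat L^*-G(p_r)+\lambda\nu$.*

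*Proof.* Fix $h$ and write $p=p_r$. Put $u_i=\ell_i(h)/(Ra_r(x_i,y_i))$ and $\psi_i(h)=\ell_i(h)/(1+u_i)$. If $p_i<1$, then $u_i=\theta\ell_i(h)/p_i$. Using $1-e^{-u}\ge u/(1+u)$,
$$\mathbb E\,e^{-\theta Q_i\ell_i(h)/p_i}=1-p_i(1-e^{-u_i})\le\exp\Big(-\frac{p_iu_i}{1+u_i}\Big)=e^{-\theta\psi_i(h)}.$$
If $p_i=1$, the same bound holds because $\psi_i(h)\le\ell_i(h)$. By independence and (1),
$$\mathbb E\max_h\Big[\frac1T\sum_i\psi_i(h)-\tilde L_p(h)\Big]\le\frac d{\theta T}=\lambda\nu .$$
Take $h=f_r$. Then $\psi_i(f_r)=\psi_r(x_i,y_i)$ and $\mathbb E\,\tilde L_p(f_r)=\hat L^*-G(p)$. ∎

The same optimism controls the excess loss of a larger run. We use Lindeberg's replacement method on a soft maximum (Chatterjee, 2005), with the third-derivative bound of Bach (2010).

**Lemma A.3.** *Let $p_i\ge\min\{1,\theta\}$ for all $i$, let $0<w<1$, and let $p_i'=\min\{1,2p_i/w^2\}$. If $g$ minimizes $\tilde L_{p'}$, then*
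$$(1-w)\big(\mathbb E\,\hat L(g)-\hat L^*\big)\le w\Big(G(p)+\frac d{\theta T}\Big).$$

*Proof.* Let $X_i=Q_i/p_i-1$ and $X_i'=(Q_i'/p_i'-1)/w$, with all coins independent. Both have mean zero. If $p_i=1$, then $X_i=0$. Otherwise $|X_i|\le1/p_i\le1/\theta$. If $p_i'=1$, then $X_i'=0$. Otherwise
$$|X_i'|\le\frac{w}{2p_i}\le\frac1\theta,\qquad\operatorname{Var}X_i'=\frac{1-p_i'}{2p_i}\le\frac12\operatorname{Var}X_i .$$

Define
$$\Phi(\xi)=\frac1\theta\ln\sum_h\exp\Big(-\theta\sum_i(1+\xi_i)\ell_i(h)\Big).$$
Let $\phi(t)$ be $\Phi$ as a function of coordinate $i$, with the other coordinates fixed. Under the Gibbs distribution on $\mathcal H$, $\phi''$ is $\theta$ times the variance of $\ell_i$, and $\phi'''$ is $-\theta^2$ times its third central moment. Since $\ell_i\in[0,1]$, we get $|\phi'''|\le\theta\phi''$. Thus $\phi''(t)$ is within a factor $e^{\theta|t|}$ of $\phi''(0)$. Taylor's formula with integral remainder gives, for $|t|\le1/\theta$,
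$$e^{-1}\phi''(0)\,t^2\le\phi(t)-\phi(0)-\phi'(0)t\le(e-2)\,\phi''(0)\,t^2 .$$
Since $(e-2)/2<e^{-1}$, it follows that $\mathbb E\phi(X_i')\le\mathbb E\phi(X_i)$. Replacing the coordinates one at a time gives $\mathbb E\Phi(X')\le\mathbb E\Phi(X)$.

Bounding the sum over $h$ by $e^d$ times its largest term,
$$\frac1T\,\mathbb E\Phi(X)\le-\hat L^*+G(p)+\frac d{\theta T}.$$
Keeping only the term $h=g$,
$$\frac1T\,\Phi(X')\ge\Big(\frac1w-1\Big)\hat L(g)-\frac1w\tilde L_{p'}(g).$$
Finally, $\mathbb E\,\tilde L_{p'}(g)\le\hat L^*$. Combining these bounds and multiplying by $w$ proves the lemma. ∎

*Proof of Theorem 3.1.* By Lemma 2.1, the expected loss of $F$ at $(x,y)$ is at most
$$U(x,y)=w(1+\lambda)\Psi(x,y)+(1-w)\,\ell(g(x),y),$$
where the second term is absent if $w=1$.

Let $\bar p=\min\{1,\theta(Ra_{R+1}+1)\}$ on the pool, and let $\bar G=\mathbb E\,G(\bar p)\ge0$. The scores increase with $r$, so $p_r\le\bar p$ for every $r$. Lemmas A.1 and A.2 give
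$$\mathbb E[\hat{\mathbb E}\Psi]\le\hat L^*-\bar G+\lambda\nu .\tag{2}$$
Consequently,
$$w\big((1+\lambda)\mathbb E[\hat{\mathbb E}\Psi]-\hat L^*\big)\le-w\bar G+w\lambda(\hat L^*+2\nu).$$
If $w<1$, then $p'=\min\{1,2\bar p/w^2\}$. Lemma A.3, applied conditionally on the first $R$ rounds, gives
$$(1-w)\big(\mathbb E\,\hat L(g)-\hat L^*\big)\le w\bar G+w\lambda\nu .$$
When we add these two inequalities, the optimism cancels. Since $w\lambda=\gamma$,
$$\mathbb E[\hat{\mathbb E}U]\le\hat L^*+\gamma(\hat L^*+3\nu).\tag{3}$$
If $w=1$, the first inequality alone gives (3). ∎

### A.3 Proofs of Theorem 3.2 and Corollary 3.3

We combine subsampling of the ensemble (Schapire et al., 1998) with offset symmetrization (Liang et al., 2015).

**Lemma A.4.** *For $0<\alpha<1$,*
$$\mathbb E\max_{h\in\mathcal H}\big[(1-\alpha)L(h)-(1+\alpha)\hat L(h)\big]\le\frac d{\alpha T},$$
$$\mathbb E\max_{f_1,\dots,f_R\in\mathcal H}\big[(1-\alpha)\mathbb E_{\mathcal D}\Psi-(1+\alpha)\hat{\mathbb E}\Psi\big]\le\frac{Cd(\Lambda+\ln T)\ln^2(2R)}{\alpha T}.$$

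The first bound, with $T=\lceil n\rceil$ and $\alpha=\gamma/2$, also gives the $O(\epsilon)$ guarantee for uniform sampling quoted in the introduction.

*Proof.* Introduce an independent copy of the pool and independent uniform signs $\sigma_i$. Symmetrization bounds the second expectation by
$$\frac2T\,\mathbb E\max_{f_1,\dots,f_R}\sum_i(\sigma_i-\alpha)\Psi_i,\qquad\Psi_i=\Psi(x_i,y_i),$$
and likewise for the first. For a finite set $V\subset\mathbb R^T$ and $\beta>0$, (1) with $t=2\beta$ gives
$$\mathbb E_\sigma\max_{v\in V}\sum_i(\sigma_iv_i-\beta v_i^2)\le\frac{\ln|V|}{2\beta}.\tag{4}$$
Since $\ell^2\le\ell$, the first bound follows.

*Covering.* Fix the pool. We claim that for every integer $b\ge1$ there is a set $V_b\subset\mathbb R^T$ with $\ln|V_b|\le Cbd(\Lambda+\ln T)$, such that every $\Psi$ has some $u\in V_b$ with
$$|u_i-\Psi_i|\le5\sqrt{\Psi_i/b}\quad\text{for all }i.\tag{5}$$
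If $b>R/(16\Lambda)$, take all the vectors $(\Psi_i)$, of which there are at most $e^{Rd}$.

Otherwise, fix an ensemble and an example. Call round $r$ *good* if $s_r\le1/2$, and let $\mu=R^{-1}\sum_{r\text{ good}}\ell_r\le2\Psi$. Then
$$\mu-\Psi=\frac1R\sum_{r\text{ good}}s_r\ell_r-\frac1R\sum_{r\text{ bad}}\psi_r .$$
Every summand lies in $[0,\min\{\psi_r,s_r\}]$. Hence
$$|\mu-\Psi|\le\min\{\Psi,\Lambda/R\}\le\tfrac14\sqrt{\Psi/b}.$$

Draw a block of $b$ rounds uniformly with replacement. There are at most $2\Lambda$ bad rounds, so the block contains one with probability at most $1/8$. By Chebyshev's inequality, the block mean of $\ell_r\mathbf 1\{r\text{ good}\}$ is within $4\sqrt{\Psi/b}$ of $\mu$ with probability at least $7/8$. So the block mean of the untrimmed losses is within $5\sqrt{\Psi/b}$ of $\Psi$ with probability at least $3/4$.

By Hoeffding's inequality and a union bound, the coordinatewise median of $O(\ln 2T)$ independent block means satisfies (5) with positive probability. This vector is determined by a list of $O(b\ln2T)$ hypotheses. Taking $V_b$ to be the set of all such vectors proves the claim.

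*Chaining.* Let $K=\lceil\log_2R\rceil$. For $0\le k\le K$, choose $u^k\in V_{2^k}$ satisfying (5), with $u^K=(\Psi_i)$. Put $u^{-1}=0$ and $v^k=u^k-u^{k-1}$. Then $(v_i^k)^2\le146\,\Psi_i/2^k$. With $\beta_k=\alpha2^k/(146(K+1))$,
$$\sum_i(\sigma_i-\alpha)\Psi_i\le\sum_{k=0}^K\sum_i\big(\sigma_iv_i^k-\beta_k(v_i^k)^2\big).$$
The logarithm of the number of possible $v^k$ is $O(2^kd(\Lambda+\ln T))$. By (4), each level contributes $O(d(\Lambda+\ln T)(K+1)/\alpha)$. Summing over the levels finishes the proof. ∎

*Proof of Theorem 3.2.* Since $\mathbb E\hat L^*\le L(h^*)\le\nu$, inequality (3) gives $\mathbb E[\hat{\mathbb E}U]\le L(h^*)+4\epsilon$.

Take $\alpha=\gamma/20$. We have $1/\nu\le n\le T$ and $R\le3\kappa\sqrt n$. So the condition on $T$ makes both bounds in Lemma A.4 at most $\epsilon/10$. The two coefficients in $U$ sum to at most $2$, and therefore
$$(1-\alpha)\,\mathbb E\,L(F)\le(1+\alpha)\big(L(h^*)+4\epsilon\big)+\epsilon/5 .$$
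Using $(1+\alpha)/(1-\alpha)\le1+3\alpha$ and $L(h^*)+4\epsilon\le5\nu$, we obtain
$$\mathbb E\,L(F)\le L(h^*)+4\epsilon+\tfrac34\epsilon+\tfrac14\epsilon .\qquad∎$$

*Proof of Corollary 3.3.* Here $w=(\epsilon/\nu^{3/2})^{1/2}\le1/2$. We have $L(F)=wL(F_{\rm ens})+(1-w)L(g)$ and $L(F_{\rm ens})\ge L(h^*)-\lambda\nu$. Thus
$$(1-w)\big(\mathbb E\,L(g)-L(h^*)\big)\le5\epsilon+w\lambda\nu=6\epsilon .\qquad∎$$

### A.4 Proofs for statements in Section 3.2

*Proof of Theorem 3.4.* By Lemma 2.1 and (2), $\mathbb E[\hat{\mathbb E}a_{R+1}]\le3\nu$. Each of the $R\le3\kappa/\lambda$ rounds therefore selects at most $3R\theta T\nu\le9\kappa d/\lambda^2$ examples in expectation. Together they select at most $27\kappa^2d/\lambda^3$.

The final call is made only when $\lambda=(d/n)^{1/4}$. Its expected size is at most
$$\frac{2\lambda^2}{\gamma^2}\Big(\frac{9\kappa d}{\lambda^2}+\frac d{\lambda\nu}\Big)=18\kappa\,\nu n+2\lambda n,$$
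and in this case $\lambda n=d/\lambda^3$. Empty calls add at most $R+1$ to the cost. ∎

*Proof of Theorem 3.5.* The algorithm has three stages, which use disjoint parts of the pool.

*Stage 1: a rough classifier.* Run TESS on half of the pool with accuracy $\nu$ and $\tau=1$. This costs $O(\Lambda^2d)$ and gives expected risk at most $6\nu$. Let $F_0(x)$ be its most probable prediction. Whenever $F_0$ errs, the randomized predictor errs with probability at least $1/2$. So $\mathbb E\,L(F_0)\le12\nu$.

*Stage 2: locating where $F_0$ can be improved.* Put $b=\lceil\Lambda\rceil$, $K=\lceil b/\gamma\rceil$ and $m=\lceil d/\epsilon\rceil$. We construct classifiers $h_1,\dots,h_K$. Let $N_r(x)$ count the indices $j<r$ with $h_j(x)\ne F_0(x)$, and define
$$\Delta_r=\{x:N_r(x)\ge b\},\qquad v_r(x)=\min\{1,2^{N_r(x)-b}\}.$$
In round $r$, read $m$ fresh examples and discard those in $\Delta_r$. Of the rest, select every mistake of $F_0$, and select each other example with probability $v_r(x)$. Train with unit weights. Let $h_r$ be the returned model if it makes fewer mistakes than $F_0$ on the selected set, and let $h_r=F_0$ otherwise.

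Let $W_r(h)$ be the number of mistakes of $F_0$ on the selected set minus that of $h$, divided by $m$. Given the past, each of the $m$ examples contributes $+1$ or $-1$ to this difference with respective probabilities
$$A_r(h)=\Pr\big[x\notin\Delta_r,\ F_0(x)\ne y=h(x)\big],$$
$$B_r(h)=\mathbb E_{\mathcal D}\big[v_r(x)\,\mathbf 1\{x\notin\Delta_r,\ F_0(x)=y\ne h(x)\}\big].$$
Hence $\mathbb E\,e^{mW_r(h)}\le e^{m(2A_r(h)-B_r(h)/2)}$. Applying (1) to $\mathcal H\cup\{F_0\}$ gives
$$\mathbb E\big[W_r(h_r)+B_r(h_r)/2\big]\le2\,\mathbb EA_r(h_r)+2\epsilon .$$
A mistake of $F_0$ is counted in $A_r(h_r)$ for at most $b$ rounds before it enters $\Delta_r$. So $\sum_rA_r(h_r)\le bL(F_0)$, and
$$\sum_{r=1}^K\mathbb E\big[W_r(h_r)+B_r(h_r)/2\big]\le24b\nu+2K\epsilon\le28b\nu .\tag{6}$$
Both terms in the bracket are nonnegative, so (6) has two consequences.

First, $W_r(h_r)\ge W_r(h^*)$. Since $v_r\le1$, the conditional mean of $W_r(h^*)$ is at least
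$$\mathbb E_{\mathcal D}\big[\mathbf 1\{x\notin\Delta_r\}\big(\ell(F_0(x),y)-\ell(h^*(x),y)\big)\big].$$
Choose $r$ uniformly at random and put $\Delta=\Delta_r$. By (6), the expected excess risk of $F_0$ outside $\Delta$ is at most $28b\nu/K\le28\epsilon$.

Second, $\mathbb E_{\mathcal D}[v_r(x)\mathbf 1\{F_0(x)=y\}]$ starts below $\nu$ and increases by exactly $B_r(h_r)$ in round $r$. Thus, for every $r$,
$$\mathbb E\,\mathbb E_{\mathcal D}\max\big\{v_r(x),\mathbf 1\{F_0(x)\ne y\}\big\}\le\nu+56b\nu+12\nu\le69b\nu .$$
This bounds both the expected selection probability in round $r$ and the expected mass of $\Delta_r$. Stage 2 therefore costs $O(Kmb\nu)=O(b^2\nu n)$.

*Stage 3: fitting the region.* Read $m'=\lceil bn\rceil$ fresh examples and train $g$ on those in $\Delta$. This costs $O(b^2\nu n)$. Output the classifier equal to $g$ on $\Delta$ and to $F_0$ elsewhere.

The variable $Y_h=\mathbf 1\{x\in\Delta\}(\ell(h^*(x),y)-\ell(h(x),y))$ satisfies $\mathbb Ee^{tY_h}\le\exp(t\,\mathbb EY_h+t^2\Pr[\Delta])$ for $0<t\le1$. Its sample mean is nonnegative at $h=g$. By (1) with $t=\gamma/b$, the expected excess risk of $g$ inside $\Delta$ is at most
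$$69tb\nu+\frac d{tm'}\le70\epsilon .$$
The total expected excess risk is at most $98\epsilon$. Stages 2 and 3 read $O(bn)$ examples, which fit in the other half of the pool. ∎

### A.5 Proof of Theorem 3.6

Put $M=\lfloor e^{d/50}\rfloor$ and $N=\lceil e^{d/4}\rceil$. The assumption on $d$ ensures that $d$ is large and that $n\le d/\epsilon^2\le M$.

**Random instances.** Let $\mathcal X=\{1,\dots,m\}$. Each $x$ independently receives a label $y(x)$, a hidden *zone*, and a prediction from every hypothesis, according to a law specified below. The distribution $\mathcal D$ is that of $(x,y(x))$ for uniform $x$.

Each hypothesis also receives an independent uniform priority in $[0,1]$. One hypothesis *beats* another at a call if it has smaller weighted loss, or equal loss and higher priority. The trainer reveals only the function computed by the winner.

We let $m\to\infty$ with all other parameters fixed. Every $o(1)$ term is uniform over algorithms. The pool inputs are distinct with probability $1-o(1)$, and we condition on this.

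Each construction has a *planted* hypothesis $h^\circ$ with mean loss below $\nu$, so the instance is valid with probability $1-o(1)$. For a budget $B\le n$, we establish two properties.

- **(P1)** If the algorithm is stopped before its cost would exceed $B$, the trainer returns $h^\circ$ with probability at most $1/4$.
- **(P2)** The output $F$ of the unstopped algorithm satisfies
$$\mathbb E[L(F)-L(h^\circ)]\ge4\epsilon\Pr[h^\circ\text{ is never returned}]-o(1).$$

These imply the lower bound. The accuracy guarantee and (P2) show that $h^\circ$ is returned with probability at least $3/4-o(1)$. By (P1), the cost then exceeds $B$ with probability at least $1/2-o(1)$. For large $m$, some valid instance has expected cost at least $B/3$.

The next two lemmas are our tools for (P1) and (P2). Note that a stopped algorithm makes at most $M$ calls.

**Lemma A.5.** *Consider an algorithm making at most $M$ calls, and let $V\in\{0,1\}^T$ be the pool losses of a hypothesis $h$. Let $P$ and $P'$ be laws that agree on a $\sigma$-field $\mathcal G$. Suppose that, given $\mathcal G$, the $V_i$ are independent, with means $\pi_i$ under $P$ and $\pi_i'$ under $P'$. Suppose that under $P'$, $h$ is one of at least $N'$ exchangeable hypotheses.*

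*Let $S$ be a $\mathcal G$-measurable subset of the pool. Let $E$ be an event, determined by $\mathcal G$ and $(V_i)_{i\in S}$, which under $P'$ implies that $h$ is returned. Then, with $0/0=0$,*
$$P(E)^2\le\frac M{N'}\,\mathbb E\prod_{i\in S}(1+\chi_i),\qquad\chi_i=\frac{(\pi_i-\pi_i')^2}{\pi_i'(1-\pi_i')}.$$

*Proof.* Permuting the exchangeable hypotheses together with their priorities does not change what the algorithm sees. So each is equally likely to be returned under $P'$, and $P'(E)\le M/N'$. Given $\mathcal G$, the likelihood ratio of $(V_i)_{i\in S}$ has second moment $\prod_{i\in S}(1+\chi_i)$ under $P'$. Apply the Cauchy–Schwarz inequality. ∎

We will use the following special case. Let $\mathcal G$ contain everything except the predictions of $h^\circ$. Suppose the class contains $N$ exchangeable hypotheses, and let $P'$ draw $h^\circ$ as one more of them. Let $S_t$ be the $t$-th call in the run with $h^\circ$ deleted, and let $E_t$ be the event that $h^\circ$ beats the model returned there. (If there is no $t$-th call, both are empty.) Then $h^\circ$ is returned in the real run exactly when some $E_t$ occurs. Therefore
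$$B\max_i\chi_i\le d/9\quad\Longrightarrow\quad\Pr[h^\circ\text{ is returned}]\le M^{3/2}e^{d/18-d/8}\le e^{-d/30}.\tag{7}$$

**Lemma A.6.** *Property (P2) holds if the law at a single input satisfies three conditions:*

1. *Given the zone, the predictions of the other hypotheses are jointly independent of $(y(x),h^\circ(x))$.*
2. *Given the zone and $h^\circ(x)$, the prediction $h^\circ(x)$ minimizes the conditional expected loss.*
3. *The best prediction given only the zone has mean loss $4\epsilon$ more than $h^\circ$.*

*Proof.* Let $\mathcal G$ contain everything except the labels and the predictions of $h^\circ$ outside the pool. The event $A$ that $h^\circ$ is never returned is $\mathcal G$-measurable. On $A$, so is the output $F$. By conditions 1 and 3 and the law of large numbers,
$$\mathbb E\big[\mathbf 1_A(L(F)-L(h^\circ))\big]\ge4\epsilon\Pr[A]-o(1).$$
On the complement of $A$, condition also on all predictions of $h^\circ$, which determines $F$. By conditions 1 and 2, $F$ does no better than $h^\circ$ in conditional expectation at any input outside the pool. The pool has mass $T/m=o(1)$. ∎

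**Part (a).** Labels are uniform. There are $N$ hypotheses that err independently with probability $\nu/2+4\epsilon$, and $h^\circ$ errs independently with probability $\nu/2$. For an algorithm that outputs a returned model, (P2) follows from the law of large numbers. Also $\chi_i\le64\epsilon^2/\nu=64d/n$. So (7) gives (P1) with $B=n/576$.

**Part (b).** Zone $0$ has probability $1-\nu$. There the label is $0$ and every hypothesis is correct. Zone $1$ has probability $\nu$ and a uniform label in $\{0,1\}$. There $N$ hypotheses guess independently and uniformly in $\{0,1\}$, and $h^\circ$ flips the label with probability $1/2-4\gamma$. Lemma A.6 gives (P2). Since $\chi_i\le64\gamma^2$, (7) gives (P1) with $B=\nu n/576$.

**Part (c).** Let $\mathcal Y=\{0,1,2\}$, and identify a pair of labels with the label it omits. Then $\ell(z,y)=\mathbf 1\{z=y\}$. Fix an integer $1\le J\le1/(72\gamma)$, and put $\delta=24J\gamma\le1/3$.

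There are zones $0,1,\dots,J$. The joint probabilities of zone $0$ with labels $0,1,2$ are $1-\nu$, $\nu/4$ and $\nu/4$. Each zone $j\ge1$ has probability $\nu/(2J)$ and a uniform label. Given the zone and the label, the hypotheses predict independently, as follows.

- There are $\lceil e^d/2\rceil$ *masks*. A mask predicts uniformly in $\{1,2\}$.
- For each $j\ge1$ there are $N$ *$j$-variants*. A $j$-variant predicts uniformly in $\{0,1,2\}$ in zone $j$, and like a mask elsewhere.
- For one zone $j^\circ$, chosen below, $h^\circ$ predicts like a $j^\circ$-variant, with one exception. In zone $j^\circ$ with label $0$, it predicts $0,1,2$ with probabilities $\frac13-\delta$, $\frac13+\frac\delta2$, $\frac13+\frac\delta2$.

Since $J\le n\le M$, there are at most $e^d$ hypotheses.

Given only the zone, the best mean loss is $\nu/4+\nu/6<\nu$. The planted hypothesis improves on this by $\frac\nu{2J}\cdot\frac\delta3=4\epsilon$. Given the zone and its own prediction, it always predicts a least likely label. So Lemma A.6 gives (P2).

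Comparing $h^\circ$ with a $j^\circ$-variant gives
$$\chi_i=\tfrac92\delta^2\cdot\mathbf 1\{x_i\text{ is in zone }j^\circ,\ y_i=0\}.\tag{8}$$
With $J=1$, (7) and (8) give (P1) for $B=\nu n/24000$. This proves the bound $\Omega(\nu n)$.

For the other term of $\mathsf C$, take
$$J=\Big\lfloor\min\Big\{\frac1{72\gamma},\Big(\frac nd\Big)^{1/4}\Big\}\Big\rfloor\ge\frac1{144\lambda},\qquad B=\frac{dJ^3}{10^4}=\Omega\Big(\frac d{\lambda^3}\Big).$$
It remains to prove (P1) for this budget. Call a trainer call *small* if it has at most $dJ^2$ examples. Let $\mathcal R_0$ be the stopped run with $h^\circ$ deleted. Let $\mathcal R_j$ be the stopped run with both $h^\circ$ and the $j$-variants deleted. All runs use the same pool and the same random bits.

Let $\mathcal G_j$ contain the pool, the labels, the priorities, the random bits and the hypotheses present in $\mathcal R_j$. Let it also contain the zones, with zones $0$ and $j$ merged. Then $\mathcal R_j$ is $\mathcal G_j$-measurable.

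The hypotheses in $\mathcal R_j$ have the same law in zones $0$ and $j$. So, given $\mathcal G_j$, the pool points lie in zone $j$ independently, with probabilities
$$\rho_i\le\frac1J\ \text{ if }y_i\in\{1,2\},\qquad\rho_i\le\frac\nu{3J}\ \text{ if }y_i=0.\tag{9}$$

*Step 1: small calls rarely expose a new zone.* Fix a $j$-variant $h$. Modify it to predict like a mask wherever the label is $0$. This can only lower its losses. Given $\mathcal G_j$, its pool losses are now independent. They are zero at label $0$, and have mean $1/2-\rho_i/6$ at the other labels. A mask has loss zero at label $0$ and mean loss $1/2$ at the other labels. Hence $\chi_i\le1/(9J^2)$.

Apply Lemma A.5 to the class of $\mathcal R_j$ together with $h$, where $P'$ draws $h$ as an additional mask. Consider the event that call $t$ of $\mathcal R_j$ is small and $h$ beats the model returned there. Take $S$ to be that call's subset if it is small, and empty otherwise. The event has probability at most $(2Me^{d/9-d})^{1/2}$.

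A union bound over the $M$ calls and the $N$ variants gives probability at most $e^{-d/30}$. The runs $\mathcal R_0$ and $\mathcal R_j$ coincide until a $j$-variant is first returned. So this first return happens at a small call with probability at most $e^{-d/30}$.

*Step 2: some zone is rarely exposed.* The run $\mathcal R_0$ has at most $B/(dJ^2)=J/10^4$ calls that are not small. Each returns a variant of at most one zone. Averaging over $j$ and using Step 1, there is a zone $j^\circ$ with
$$\Pr[\mathcal R_0\text{ returns a }j^\circ\text{-variant}]\le10^{-4}+e^{-d/30}.\tag{10}$$
The run $\mathcal R_0$ does not involve $h^\circ$, so we may plant $h^\circ$ in this zone.

*Step 3: an unexposed zone hides $h^\circ$.* Let $S_t$ be the subset in call $t$ of $\mathcal R_{j^\circ}$. Let $E_t$ be the event that both of the following hold:

- no $j^\circ$-variant beats the returned model at an earlier call of $\mathcal R_{j^\circ}$;
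- at call $t$ of $\mathcal R_{j^\circ}$, $h^\circ$ beats every other hypothesis, including the $j^\circ$-variants.

If the real run returns $h^\circ$ and the event in (10) fails, then some $E_t$ occurs. Conversely, $E_t$ implies that the real run returns $h^\circ$ at or before call $t$.

Apply Lemma A.5, with $\mathcal G$ containing everything except the predictions of $h^\circ$, and with $P'$ drawing $h^\circ$ as an additional $j^\circ$-variant. The set $S_t$ is $\mathcal G_{j^\circ}$-measurable and has size at most $B$. By (8) and (9),
$$\mathbb E\prod_{i\in S_t}(1+\chi_i)\le\Big(1+\frac92\delta^2\cdot\frac\nu{3J}\Big)^B\le\exp\Big(\frac{864\,JdB}n\Big)\le e^{d/9}.$$
Here we used $\gamma^2\nu=d/n$ and $J^4\le n/d$. As in (7), $\sum_t\Pr[E_t]\le e^{-d/30}$.

Together with (10), this shows that $h^\circ$ is returned with probability at most $10^{-4}+2e^{-d/30}\le1/4$. This proves (P1). The larger of the two lower bounds is $\Omega(\nu n+d/\lambda^3)=\Omega(\mathsf C)$. ∎
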